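\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\TPT}[1]{\R^{#1}/\R\ones}
\newcommand{\trn}[1]{\lVert #1\rVert_{\mathrm{tr}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Sharp Approximation Thresholds for Inverse Tropical Fermat--Weber Problems with Movable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{relocation problem} asks for the least total tropical distance by which a sample in $\TPT{n}$ must be moved so that a prescribed point becomes a tropical Fermat--Weber point. Sabol and Yoshida proposed a network design model for it. We show that this model is not exact, but that its worst-case ratio is the best possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Suppose that the points have a common bias $p/q$ and integer weights $w_i\le W$, and put $g=n/\gcd\bigl(n,(q-2p)\sum_i w_i\bigr)$. For fixed $p/q$, $W$ and $g$, with $n$ part of the input, one min-cost flow computation achieves the ratio $qgW$, and every smaller constant ratio is NP-hard. For unit weights, the threshold is therefore $2$ under the tropical metric, while no constant ratio is achievable over all $g$ under any other rational bias. For unit weights and the tropical metric we also prove, unconditionally, that linear programming formulations with ratio below $2$ have weakly exponential size. Finally, with arbitrary integer weights and a bias strictly between $0$ and $1$, minimizing the largest displacement has threshold $2$, already in the tropical plane.
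\end{abstract}

\noindent\textbf{Keywords:} Inverse location problem, Tropical metric, Network design, Hardness of approximation, Extended formulations

\section{Introduction}\label{sec:intro}

A Fermat--Weber point of a sample $V=(v_1,\ldots,v_m)$ with positive weights $w_i$ is a minimizer of
\begin{equation}\label{eq:fw}
f_V(x)=\sum_{i=1}^m w_i\,d(x,v_i),
\end{equation}
where $d$ is a possibly asymmetric distance. In an \emph{inverse} problem a point $x^0$ is prescribed, and the data must be changed as little as possible so that $x^0$ becomes a minimizer. One may change the weights \cite{BGG} or the positions of the points. Baroughi Bonab, Burkard and Alizadeh \cite{BBA} studied the second option. Under the rectilinear norm they found it to be NP-hard only in a mild sense: it has a pseudo-polynomial algorithm and a fully polynomial approximation scheme.

On the tropical projective torus $\TPT{n}$, problem \eqref{eq:fw} was studied by Lin and Yoshida \cite{LY} for the tropical metric and by Com\u{a}neci and Joswig \cite{CJ} for an asymmetric distance. A \emph{bias} $\lambda\in[0,1]$ interpolates between these distances, and for every bias the problem is dual to a min-cost flow problem \cite{SBYM}. Sabol and Yoshida \cite{SY} recently posed three inverse questions in this setting and gave linear programs (LPs) for two of them. In the third, the sample points move and their displacement is measured in the tropical norm. For this one they gave a mixed-integer network design model, with no result on its complexity.

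We determine how far that treatment can be improved. Suppose that the bias is $\lambda=p/q$ in lowest terms and that the weights lie in $\{1,\ldots,W\}$. Put
\begin{equation}\label{eq:K}
g=\frac{n}{\gcd\bigl(n,\,(q-2p)\sum_i w_i\bigr)},\qquad K=qgW.
\end{equation}
The model of \cite{SY} is within a factor $K$ of the least total displacement, and so is a single min-cost flow (Theorem~\ref{thm:upper}). For fixed $\lambda$, $W$ and $g$, with the dimension part of the input, every smaller constant factor is NP-hard (Theorem~\ref{thm:main}). With unit weights, the threshold is thus $2$ for the tropical metric and $n/\gcd(m,n)$ for the tropical medians of \cite{CJ}. In the first of these cases the network design model is itself solvable in polynomial time. All of the difficulty comes from an effect that it omits: one displacement can alter both the maximal and the minimal coordinates of a point. In this case we also show, with no complexity assumption, that no small LP formulation beats the factor $2$ (Theorem~\ref{thm:lp}). We finish with the problem of minimizing the largest displacement (Theorem~\ref{thm:bottleneck}).

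We know of no earlier hardness result for these tropical problems, but our reductions have clear ancestors. Paths that pay only once for a repeated label were studied in \cite{HMS}. Label Cover was reduced to fixed-charge flow problems in \cite{EKS,CCKK}. The layers of Section~\ref{sec:general} are arranged as in the multilayered PCP of \cite{DGKR}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\ones$ for the all-ones vector. The tropical norm on $\TPT{n}$ is $\trn{y}=\max_j y_j-\min_j y_j$. The $j$-th coordinate of $v_i$ is $V_{ij}$. Inputs to algorithms are rational, and $\gcd(n,0)=n$.

\subsection{The Relocation Problem}

The tropical distance with bias $\lambda$ is $d(x,v)=\gamma^\lambda(v-x)$, where
\[
\gamma^\lambda(y)=(1-\lambda)n\max_j y_j-\lambda n\min_j y_j+(2\lambda-1)\sum_j y_j .
\]
For $\lambda=1/2$, the \emph{symmetric} case, this is a multiple of the tropical norm. Throughout, all points have the same bias $\lambda=p/q$ in lowest terms, and the weights are positive integers. After a translation we may assume $x^0=\zeros$.

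\begin{definition}[Relocation Problem, cf.\ {\cite[Section 4.4]{SY}}]
A sample $U=(u_1,\ldots,u_m)$ is \emph{feasible} if $\zeros$ minimizes $f_U$. The \emph{relocation problem} asks for
\[
\OPT(V)=\min\Bigl\{\sum_i\trn{u_i-v_i} : U\text{ feasible}\Bigr\}.
\]
The class $\mathcal I(\lambda,W,g)$ consists of the instances with bias $\lambda$, weights in $[W]$, and the given value of $g$ in \eqref{eq:K}.
\end{definition}

Note that $\lambda=1/2$ forces $g=1$. A $\kappa$-\emph{approximation} returns a feasible sample of cost at most $\kappa\cdot\OPT(V)$. Our hardness results apply even to estimating the optimal value.

\subsection{Flows and Optimality}

Define the integers
\[
A_i=g(q-p)w_i,\qquad B_i=gpw_i,\qquad \tau=\frac1n\sum_i(A_i-B_i).
\]
The number $g$ is the least positive integer that makes $\tau$ integral, and $A_i+B_i\le K$.

\begin{definition}
A \emph{flow} is a pair $\rho=(\xi,\eta)$ of non-negative $m\times n$ matrices with
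\[
\sum_j\xi_{ij}=A_i,\quad \sum_j\eta_{ij}=B_i\quad(i\in[m]),\qquad \sum_i(\xi_{ij}-\eta_{ij})=\tau\quad(j\in[n]).
\]
It is \emph{tight} for $U$ if each row $\xi_i$ is supported on the maximal coordinates of $u_i$ and each row $\eta_i$ on its minimal coordinates.
\end{definition}

These are network flow constraints with integer supplies, and they are satisfied by $\xi_{ij}=A_i/n$, $\eta_{ij}=B_i/n$.

\begin{lemma}[\cite{CJ,SBYM}]\label{lem:tight}
A sample $U$ is feasible if and only if some flow is tight for it. The flow may be taken integral.
\end{lemma}
\begin{proof}
Up to an additive constant,
\[
\frac{gq}{n}f_U(x)=\sum_i\Bigl(A_i\max_j(U_{ij}-x_j)-B_i\min_j(U_{ij}-x_j)\Bigr)+\tau\sum_jx_j .
\]
Its subgradients at $\zeros$ are the vectors $\tau\ones-\sum_i(\xi_i-\eta_i)$ in which $\xi_i,\eta_i\ge0$ have the stated sums and supports. Thus a zero subgradient is the same as a tight flow. The last claim is the integrality theorem for network flows \cite{AMO}.
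\end{proof}

\subsection{Games and Label Cover}

A \emph{game} $\mathcal G$ consists of disjoint finite sets $X,Y$, an alphabet $\Sigma$, a probability distribution $\mu$ on $X\times Y$, and payoffs $P_{xy}:\Sigma^2\to[0,1]$. A labeling $\sigma:X\cup Y\to\Sigma$ has value $\val_{\mathcal G}(\sigma)=\sum_{x,y}\mu_{xy}P_{xy}(\sigma_x,\sigma_y)$. The largest value is $\val(\mathcal G)$.

A \emph{Label Cover} instance is a bipartite graph $(X,Y,E)$ with a map $\pi_e:\Sigma\to\Sigma$ on each edge. We regard it as the game in which the value of $\sigma$ is the fraction of edges $e=(x,y)$ with $\pi_e(\sigma_x)=\sigma_y$.

\begin{theorem}[\cite{ALMSS,Raz}; regular form as in \cite{Feige}]\label{thm:pcp}
For every $\delta>0$ there are integers $\Delta,\Delta'$, an alphabet $\Sigma$, and a polynomial-time reduction from \textup{3SAT} to Label Cover over $\Sigma$ with the following properties. All vertices of $X$ have degree $\Delta$, and all vertices of $Y$ have degree $\Delta'$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.
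\end{theorem}

\section{Approximation by Minimum-Cost Flows}\label{sec:upper}

Put $a_{ij}=\max_kV_{ik}-V_{ij}$ and $b_{ij}=V_{ij}-\min_kV_{ik}$. In our notation, the network design model of \cite{SY} has optimal value
\[
Z(V)=\min_{\rho\text{ a flow}}\Bigl(\sum_{\xi_{ij}>0}a_{ij}+\sum_{\eta_{ij}>0}b_{ij}\Bigr).
\]
Following a classical idea \cite{Balinski}, we replace the fixed charges by linear ones:
\[
\Gamma(V)=\min_{\rho\text{ a flow}}\ \sum_{i,j}(a_{ij}\xi_{ij}+b_{ij}\eta_{ij}).
\]
By LP duality, $\Gamma(V)$ is the scaled optimality gap $\frac{gq}{n}\bigl(f_V(\zeros)-\min f_V\bigr)$. A small example shows that neither quantity need equal $\OPT(V)$.

\begin{example}\label{ex:gap}
Take $\lambda=1/2$, unit weights, $v_1=(3,2,1,0)$ and $v_2=(2,0,4,2)$. Every non-zero charge of $v_2$ is at least $2$. An integral flow avoiding these charges has $\xi_{23}=\eta_{22}=1$, which forces $\xi_{12}=\eta_{13}=1$. Since $a_{12}=b_{13}=1$, we get $Z=\Gamma=2$. However, this flow becomes tight when $v_1$ moves to $(3,3,1,1)$, at tropical distance $1$. One displacement has paid for two arcs.
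\end{example}

For a flow $\rho$, let $\cost_i(\rho)$ be the least value of $\trn{u_i-v_i}$ over the points $u_i$ that meet the tightness conditions for row $i$. Put $\cost_V(\rho)=\sum_i\cost_i(\rho)$. By Lemma~\ref{lem:tight}, $\OPT(V)$ is the minimum of $\cost_V$ over all flows, and also over all integral flows. Let $\bar a_i$ be the largest $a_{ij}$ with $\xi_{ij}>0$, and let $\bar b_i$ be the largest $b_{ij}$ with $\eta_{ij}>0$. An empty maximum is $0$.

\begin{lemma}\label{lem:cost}
We have $\max(\bar a_i,\bar b_i)\le\cost_i(\rho)\le\bar a_i+\bar b_i$. The lower bound is attained if $\xi_i$ and $\eta_i$ have disjoint supports.
\end{lemma}
\begin{proof}
If $j$ is a maximal coordinate of $u_i$ and $k$ is a maximal coordinate of $v_i$, then
\[
a_{ij}=V_{ik}-V_{ij}\le(U_{ij}-V_{ij})-(U_{ik}-V_{ik})\le\trn{u_i-v_i}.
\]
The same argument applies to minimal coordinates, which gives the lower bound.

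Now normalize $v_i$ to have minimum $0$ and maximum $h$. If $\bar a_i+\bar b_i\ge h$, take $u_i=\zeros$. Otherwise clip each coordinate of $v_i$ to the interval $[\bar b_i,h-\bar a_i]$. In both cases row $i$ becomes tight at cost at most $\bar a_i+\bar b_i$.

If the supports are disjoint, put $r=\max(\bar a_i,\bar b_i)\le h$. Let $U_{ij}=h$ on the support of $\xi_i$, and let $U_{ij}=\max(V_{ij},r)$ elsewhere. Row $i$ is then tight, and $0\le U_{ij}-V_{ij}\le r$ for all $j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every instance in $\mathcal I(\lambda,W,g)$ satisfies
\[
\OPT(V)\le Z(V)\le\Gamma(V)\le K\cdot\OPT(V),
\]
and one min-cost flow computation yields a $K$-approximation. For $\lambda=1/2$ and unit weights, $Z(V)=\Gamma(V)$.
\end{theorem}
\begin{proof}
The first inequality follows from the upper bound in Lemma~\ref{lem:cost}. An integral flow attains $\Gamma(V)$, and its non-zero entries are at least $1$. This gives the second inequality, and clipping turns the same flow into a feasible sample of cost at most $\Gamma(V)$. For any flow $\rho$,
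\[
\Gamma(V)\le\sum_i(A_i\bar a_i+B_i\bar b_i)\le K\sum_i\max(\bar a_i,\bar b_i)\le K\cdot\cost_V(\rho),
\]
which gives the third. In the unweighted symmetric case every entry of a flow is at most $1$, so $\Gamma(V)\le Z(V)$.
\end{proof}

\section{Networks with Gates}\label{sec:gates}

We now turn the saving of Example~\ref{ex:gap} into a tool for reductions. Digraphs may have parallel arcs. We write $\inn(h)$ and $\out(h)$ for the sets of arcs entering and leaving a node $h$.

\begin{definition}
A \emph{gated network of type $(A,B)$} is an acyclic digraph with a source $s$ of out-degree $N$, a sink $t$ of in-degree $N$, and a family of disjoint gates. A \emph{gate} $G$ is a pair of nodes $G^+,G^-\notin\{s,t\}$ together with a non-negative price. The node $G^+$ has in-degree and out-degree $A$, and $G^-$ has in-degree and out-degree $B$.

A \emph{routing} is a set of $N$ arc-disjoint $s$--$t$ paths. Its \emph{price} is the total price of the gates in which it visits at least one node.
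\end{definition}

\begin{lemma}\label{lem:embed}
Fix $\lambda=p/q\le1/2$ and positive integers $W,g$, with $g=1$ if $\lambda=1/2$. Put $A=g(q-p)W$ and $B=gpW$. Given a gated network of type $(A,B)$ and a number $D$ larger than the sum of all prices, one can construct in polynomial time an instance $V\in\mathcal I(\lambda,W,g)$ such that:
\begin{enumerate}
\item[(i)] each routing gives an integral flow $\rho$ for which $\cost_V(\rho)$ is the price of the routing;
\item[(ii)] if $\OPT(V)<D$, then some routing has price at most $\OPT(V)$.
\end{enumerate}
The data $m,n,w$ and the flows in \textup{(i)} do not depend on the prices or on $D$.
\end{lemma}
\begin{proof}
Subdivide every arc once. Each arc now has one end at a subdivision node. Put $A_*=g(q-p)$ and $B_*=gp$, which are the supplies of a point of weight one.

\emph{The points.} We specify a point by disjoint sets $T,T',S,S'$ of coordinates and a number $c\in[0,D)$. The point equals $D$ on $T$, $D-c$ on $T'$, $-D$ on $S$, $-D+c$ on $S'$, and $0$ elsewhere. Sets that are not mentioned are empty.

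There is one coordinate for each arc, a coordinate $z$, and the further coordinates introduced below. A gate $G$ of price $c$ gives a point of weight $W$ with
\[
T=\inn(G^+),\quad T'=\out(G^+),\quad S=\out(G^-),\quad S'=\inn(G^-).
\]
A \emph{token} on a set of arcs is a point of weight one with $S=\{z\}$, whose set $T$ consists of those arcs and $A_*-1$ new private coordinates. We give tokens to nodes as follows.
\begin{itemize}
\item The source has $N$ tokens on $\out(s)$.
\item A node $h\ne s,t$ that is in no gate has $|\inn(h)|$ tokens on $\inn(h)\cup\out(h)$.
\item A node $G^-$ has one token on $\{e\}$ for each of its $2B$ arcs $e$.
\end{itemize}
Let $J$ be the number of tokens and $n_G$ the number of gates. Summing in-degrees shows that there are $J+n_G(A-B)$ arcs.

If $\lambda=1/2$, add for each arc $e$ a point of weight one with $T=\{z\}$ and $S=\{e\}$. Here $A_*=B_*=1$ and $\tau=0$.

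If $\lambda<1/2$, put $F=JB_*+1$. Add a coordinate $z'$ and a set $C$ of $2F(A_*-B_*)-F-1\ge0$ coordinates. Add $F$ points of weight one with $T=\{z\}\cup C$ and $S=\{z'\}$, and $F$ more with $T=\{z'\}\cup C$ and $S=\{z\}$. The dimension is then
\begin{align*}
n&=J+n_G(A-B)+J(A_*-1)+2+|C|\\
&=n_G(A-B)+(J+2F)(A_*-B_*)=g(q-2p)\sum_iw_i .
\end{align*}
Hence the instance has the required value of $g$, and $\tau=1$.

\emph{From flows to routings.} Call an integral flow \emph{admissible} if, for each point, $\xi_i$ is supported on $T\cup T'$ and $\eta_i$ on $S\cup S'$. Count $\xi$-units positively and $\eta$-units negatively. In an admissible flow each private coordinate absorbs exactly one unit, so each token places exactly one unit on its set of arcs. For either range of $\lambda$, the tokens and gate points together place net amount $1$ on every arc.

Attribute the unit of a token to its node. Attribute the $\xi$-units of a gate point to $G^+$ and its $\eta$-units to $G^-$. Let $\chi(e)$ be the net amount on $e$ attributed to its tail, so that $1-\chi(e)$ is attributed to its head. One end of $e$ is a subdivision node with a single token, so $\chi(e)\in\{0,1\}$. Each node $h\ne s,t$ places net amount $|\inn(h)|$ in total; for $G^-$ this is $2B-B$. Therefore
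\[
\sum_{e\in\out(h)}\chi(e)+\sum_{e\in\inn(h)}\bigl(1-\chi(e)\bigr)=|\inn(h)|,
\]
which is flow conservation. The source emits $N$ units, so $\chi$ is the indicator vector of a routing. This routing visits $G^+$ exactly when the gate point has a $\xi$-unit in $T'$. It visits $G^-$ exactly when the gate point has an $\eta$-unit in $S'$. The two supports in each row are disjoint, so Lemma~\ref{lem:cost} shows that $\cost_V(\rho)$ is the price of the routing.

An integral flow that is not admissible has $\max(\bar a_i,\bar b_i)\ge D$ for some $i$. This proves (ii).

\emph{From routings to flows.} Given a routing, let each node place net amount $1$ on its used outgoing arcs and its unused incoming arcs, and $0$ on its other arcs. For $G^-$, this means placing one $\eta$-unit on each unused outgoing arc and each used incoming arc, $B$ units in all. Each token fills its private coordinates and places its $\eta$-units on $z$.

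If $\lambda=1/2$, there are $J$ arcs, and the added points balance all coordinates. If $\lambda<1/2$, the coordinate $z$ needs $(J+F)B_*+1=F(B_*+1)\le FA_*$ positive units, and $z'$ needs $FB_*+1\le FA_*$. The two groups of added points supply these. Exactly $|C|$ units remain, and we place one on each coordinate of $C$. The resulting flow is admissible and has the given routing as its vector $\chi$. This proves (i).
\end{proof}

\section{The Unweighted Symmetric Problem}\label{sec:sym}

In this section $\lambda=1/2$ and all weights equal one, so that $K=2$.

\subsection{Encoding a Game}

\begin{lemma}\label{lem:game}
From a game $\mathcal G$ one can construct in polynomial time an unweighted symmetric instance $V$ with $\OPT(V)=2-\val(\mathcal G)$. Each labeling $\sigma$ has an integral flow $\rho^\sigma$ with $\cost_V(\rho^\sigma)=2-\val_{\mathcal G}(\sigma)$. The numbers $m,n$ and the map $\sigma\mapsto\rho^\sigma$ depend only on $X$, $Y$ and $\Sigma$.
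\end{lemma}
\begin{proof}
For $x\in X$, $y\in Y$ and $\alpha,\beta\in\Sigma$, create a gate $G_{xy\alpha\beta}$ of type $(1,1)$ and price $\mu_{xy}\bigl(2-P_{xy}(\alpha,\beta)\bigr)$. Make each of its two nodes the middle of its own two-arc path. We combine these paths in series and in parallel.

For fixed $x,\alpha,y$, join the paths through the nodes $G^+_{xy\alpha\beta}$ in parallel over $\beta$. Join the results in series over $y$, and then in parallel over $\alpha$. This is the block of $x$. The block of $y$ is built from the nodes $G^-_{xy\alpha\beta}$ in the same way: in parallel over $\alpha$, in series over $x$, and in parallel over $\beta$. Join all blocks in series, and add a source arc and a sink arc. Thus $N=1$.

An $s$--$t$ path chooses a label in each block, and so defines a labeling $\sigma$. For each pair $(x,y)$ it visits one node $G^+_{xy\sigma_x\beta}$ and one node $G^-_{xy\alpha\sigma_y}$. If they lie in the same gate, the pair costs $\mu_{xy}\bigl(2-P_{xy}(\sigma_x,\sigma_y)\bigr)$. Otherwise it costs at least $2\mu_{xy}$. The price of the path is therefore at least $2-\val_{\mathcal G}(\sigma)$. Equality holds for the path that always takes $\alpha=\sigma_x$ and $\beta=\sigma_y$. Now apply Lemma~\ref{lem:embed}.
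\end{proof}

\begin{theorem}\label{thm:two}
The unweighted symmetric relocation problem has a polynomial-time $2$-approximation. Approximating it within any constant factor below $2$ is NP-hard.
\end{theorem}
\begin{proof}
The algorithm is that of Theorem~\ref{thm:upper}. By Theorem~\ref{thm:pcp} and Lemma~\ref{lem:game}, for every $\delta\in(0,1)$ it is NP-hard to distinguish $\OPT(V)=1$ from $\OPT(V)\ge2-\delta$.
\end{proof}

\subsection{Size of Linear and Mixed-Integer Formulations}

In the network design model, the sample enters only through the objective function. We consider formulations with this property in the framework of \cite{CLRS,BPZ}, and we also allow binary variables.

\begin{definition}\label{def:form}
Fix $m$ and $n$. A \emph{formulation with ratio $\kappa$} consists of a set $\mathcal Q$ defined by linear constraints and $0/1$ restrictions, a point $z^\rho\in\mathcal Q$ for each integral flow $\rho$, and an affine function $h_V$ for each sample $V$, such that
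\[
h_V(z^\rho)=\cost_V(\rho)\quad\text{for all }\rho,\qquad h_V\ge\OPT(V)/\kappa\quad\text{on }\mathcal Q .
\]
\end{definition}

We use three known results. First, if a two-prover game with a bounded number of answers has value at most $8/9$, then the value of its $r$-fold parallel repetition tends to $0$ uniformly as $r$ grows \cite{Raz}.

Second, by \cite{Grigoriev,Schoenebeck}, there is $c_0>0$ such that for all large $\nu$ some system of 3XOR equations on $\{\pm1\}^\nu$ has the following properties. No assignment satisfies more than $2/3$ of the equations. There is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}[1]=1$ that equals $1$ on the indicator of each equation, and that is non-negative on each non-negative function of at most $c_0\nu$ variables.

Third, let $\deg_+\varphi$ be the least $d$ such that $\varphi$ is a sum of non-negative functions of at most $d$ variables each. By \cite[Theorem 1.7]{KMR}, there are constants $c_1,c_2>0$ and maps $\psi_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ with the following property. If $\varphi:\{\pm1\}^\nu\to\R_{\ge0}$ has mean $1$ and $b\ge c_2\log\nu$, then the non-negative rank of the matrix indexed by $\mathbf x,\mathbf y\in(\{0,1\}^b)^\nu$ satisfies
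\begin{equation}\label{eq:kmr}
\mathrm{rank}_+\Bigl[\varphi\bigl(\psi_b(\mathbf x_1,\mathbf y_1),\ldots,\psi_b(\mathbf x_\nu,\mathbf y_\nu)\bigr)\Bigr]\ \ge\ 2^{\,c_1b\,(\deg_+(\varphi+1/\nu)-8\deg\varphi)} .
\end{equation}

\begin{theorem}\label{thm:lp}
The unweighted symmetric problem has a formulation with ratio $2$ that uses $mn^2$ inequalities and no binary variables. For each $\kappa<2$ there are $c>0$ and infinitely many pairs $(m,n)$ for which every formulation with ratio $\kappa$, $I$ inequalities and $k$ binary variables satisfies
\[
2^k(I+1)\ge2^{(m+n)^c}.
\]
\end{theorem}
\begin{proof}
An integral flow selects for each $i$ one pair $(j,l)$ with $\xi_{ij}=\eta_{il}=1$. Introduce variables $z_{ijl}\ge0$ whose marginals form a flow, and give $z_{ijl}$ the corresponding value of $\cost_i$ as its coefficient. This coefficient is at least $(a_{ij}+b_{il})/2$ by Lemma~\ref{lem:cost}. The LP value is thus at least $\Gamma(V)/2\ge\OPT(V)/2$.

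For the lower bound we may assume $\kappa>1$. Choose $0<\delta<2-\kappa$ and put $\vartheta=2-(2-\delta)/\kappa$, so that $\delta<\vartheta<1$. Take the 3XOR system above. In its usual game, one prover receives a random equation and must satisfy it. The other receives a random variable of that equation and must agree with the first. The value is at most $8/9$, so for a constant $r$ the $r$-fold repetition has value at most $\delta$.

Let $\Pi:\{\pm1\}^\nu\to[0,\delta]$ give the success probability in the repeated game when both provers answer from the same assignment. It is an average of products of $r$ equation indicators $\chi_1\cdots\chi_r$, so $\deg\Pi\le3r$. The function $\chi_1\cdots\chi_r-1+\sum_l(1-\chi_l)$ is non-negative and involves at most $3r$ variables. Hence $\tilde{\mathbb E}[\Pi]\ge1$ for large $\nu$. Let $\varphi$ be $\vartheta-\Pi$ divided by its mean, which lies in $(0,1)$. For large $\nu$ we have $\tilde{\mathbb E}[\varphi+1/\nu]\le\vartheta-1+1/\nu<0$, and so $\deg_+(\varphi+1/\nu)>c_0\nu$.

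Put $b=\lceil c_2\log\nu\rceil$. As in \cite{KMR}, we plant the system in the variable set $[\nu]\times\{0,1\}^b$. Let $X$ and $Y$ be the sets of $3r$-tuples and $r$-tuples of these variables. Let $\Sigma=\{\pm1\}^{3r}$, where a vertex of $Y$ uses only the first $r$ entries. For each $\mathbf y$, renaming variable $l$ as $(l,\mathbf y_l)$ turns the repeated game into a game $\mathcal G_{\mathbf y}$ on $(X,Y,\Sigma)$. Its payoffs are the conditional acceptance probabilities, and its value is at most $\delta$. For each $\mathbf x$, let $\sigma_{\mathbf x}$ be the labeling read from the assignment $(l,u)\mapsto\psi_b(\mathbf x_l,u)$.

Apply Lemma~\ref{lem:game} to obtain instances $V_{\mathbf y}$ with common $m,n\le\nu^{O(1)}$ and with $\OPT(V_{\mathbf y})\ge2-\delta$. In a formulation with ratio $\kappa$, the affine function $h_{V_{\mathbf y}}-(2-\delta)/\kappa$ is non-negative on $\mathcal Q$. At the point that represents $\rho^{\sigma_{\mathbf x}}$, its value is
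\[
\vartheta-\val_{\mathcal G_{\mathbf y}}(\sigma_{\mathbf x})=\vartheta-\Pi\bigl(\psi_b(\mathbf x_1,\mathbf y_1),\ldots,\psi_b(\mathbf x_\nu,\mathbf y_\nu)\bigr).
\]
By \eqref{eq:kmr}, the matrix of these values has non-negative rank $2^{\Omega(\nu)}$.

We bound the same rank from above by the argument of \cite{Yannakakis}. Fixing the binary variables divides $\mathcal Q$ into at most $2^k$ non-empty polyhedra. By Farkas' lemma, a non-negative affine function on such a polyhedron is a non-negative combination of the $I$ slacks and the constant $1$. Grouping the indices $\mathbf x$ by polyhedron shows that the rank is at most $2^k(I+1)$.
\end{proof}

\section{General Biases and Weights}\label{sec:general}

When $K>2$, several paths share a node of a gate, and they may exchange their continuations there. A path then no longer remembers the labels it has chosen, so the proof of Lemma~\ref{lem:game} does not carry over. We use a layered network whose analysis permits such exchanges. Fix $K\ge2$ and $0<\varepsilon<1/3$, and put $R=\lceil1/\varepsilon\rceil$.

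\subsection{Hubs}

Let $d$ be a multiple of $K$. A \emph{hub of width $d$} has an entrance, an exit, and $R$ columns of $d/K$ inner nodes. Every inner node has in-degree and out-degree $K$. Arcs run from the entrance to the first column, from each column to the next, and from the last column to the exit.

When $d$ arc-disjoint paths cross a hub, every inner node is shared by $K$ of them. The usual first-moment argument for expanders gives hubs in which a small load allows almost no sharing.

\begin{lemma}\label{lem:hub}
There is $\theta=\theta(K,\varepsilon)\in(0,1)$ with the following property. For every positive multiple $d$ of $K$ there is a hub of width $d$ in which any $k\le\theta d$ arc-disjoint entrance--exit paths visit at least $(1-2\varepsilon)kR$ inner nodes.
\end{lemma}
\begin{proof}
Choose $\theta$ with $eR2^K(KR\theta)^\varepsilon\le1/3$. Match the $d$ outgoing arc ends of each column to the $d$ incoming arc ends of the next by independent uniform bijections.

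Consider a set of $h\le R\theta d$ inner nodes. It has $Kh$ outgoing arc ends. Any $l$ specified ones all lead into the set with probability at most $(Kh/d)^l$. The expected number of such sets that span at least $(1+\varepsilon)h$ arcs is thus at most
\[
\Bigl(\frac{eRd}{Kh}\Bigr)^{h}2^{Kh}\Bigl(\frac{Kh}{d}\Bigr)^{(1+\varepsilon)h}
=\Bigl(eR2^K\Bigl(\frac{Kh}{d}\Bigr)^{\varepsilon}\Bigr)^{h}\le3^{-h}.
\]
The sum over $h\ge1$ is less than $1$, so some hub has no such set.

In that hub, the $k$ paths visit $h\le kR\le R\theta d$ inner nodes, and these span at least $k(R-1)$ arcs. Hence $h\ge k(R-1)/(1+\varepsilon)\ge(1-2\varepsilon)kR$.
\end{proof}

\subsection{The Layered Network}

\begin{lemma}\label{lem:layers}
Let $A,B\ge0$ be integers with $A+B=K$. From a \textup{3SAT} formula one can construct in polynomial time an integer $\Theta$ and a gated network of type $(A,B)$ with unit prices, such that:
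\begin{enumerate}
\item[(i)] if the formula is satisfiable, some routing has price $\Theta/K$;
\item[(ii)] otherwise, every routing has price at least $(1-3\varepsilon)\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $L=\lceil2/\varepsilon\rceil$ and $\zeta=1/L^2$. For $j=1,\ldots,L$ in turn, define
\[
M_j=\theta^{-1}\prod_{r<j}\Delta_r\Delta'_r,\qquad \delta_j=\frac{\zeta^2\theta}{4M_j^3},
\]
and apply Theorem~\ref{thm:pcp} to the formula with $\delta=\delta_j$. This gives an instance $(X_j,Y_j,E_j)$ with alphabet $\Sigma_j$ and degrees $\Delta_j,\Delta'_j$. All these parameters are constants. The purpose of the recursion is to make each $\delta_j$ small compared with all earlier degrees.

\emph{Construction.} For $0\le i\le L$, the \emph{questions} of layer $i$ are the elements of
\[
Q_i=Y_1\times\cdots\times Y_i\times X_{i+1}\times\cdots\times X_L .
\]
An \emph{answer} is an element of $\Sigma_1\times\cdots\times\Sigma_L$. Put
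\[
d_i=K\prod_{r\le i}\Delta'_r\prod_{r>i}\Delta_r,\qquad N=d_i|Q_i|=K\prod_r|E_r|,\qquad k_j=\frac{d_{j-1}}{\Delta_j}=\frac{d_j}{\Delta'_j}.
\]
For each $\omega\in Q_i$ and each answer $\alpha$, create a hub $(\omega,\alpha)$ of width $d_i$ as in Lemma~\ref{lem:hub}. We say that it lies \emph{over} $\omega$. Hubs have constant size, so exhaustive search finds them.

A \emph{link} into layer $j$ is a pair $(\omega,e)$ with $\omega\in Q_{j-1}$ and $e=(\omega_j,y)\in E_j$. It leads to the question $\omega'\in Q_j$ obtained by replacing $\omega_j$ with $y$. There are $N/k_j$ links into layer $j$, and $\Delta'_j$ of them lead to each question. For every link and every answer $\alpha$, add $k_j$ parallel arcs from the exit of $(\omega,\alpha)$ to the entrance of $(\omega',\alpha')$. Here $\alpha'$ is obtained by replacing $\alpha_j$ with $\pi_e(\alpha_j)$. Thus a hub and a link determine the next hub.

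For each $\omega\in Q_0$ add a node $o_\omega$. Join $s$ to $o_\omega$ by $d_0$ parallel arcs, and join $o_\omega$ to the entrance of each hub over $\omega$ by $d_0$ parallel arcs. Join each exit in layer $L$ to a node $t'$ by $d_L$ parallel arcs, and join $t'$ to $t$ by $N$ parallel arcs. Finally, split each inner node of a hub into a gate of price one. Give $A$ of its incoming arcs and $A$ of its outgoing arcs to $G^+$, and the remaining arcs to $G^-$. The network has polynomial size. Set $\Theta=R(L+1)N$.

\emph{Proof of (i).} Choose a labeling of value $1$ for each of the $L$ instances. Over each question, select the hub whose answer is given by these labelings. Arcs leaving a selected hub in layers $0,\ldots,L-1$ enter selected hubs. Use all arcs inside and between the selected hubs, along with their connections to $s$ and $t$. Each selected hub in layer $i$ receives and emits $d_i$ units, so this is a routing. It visits $\sum_i|Q_i|Rd_i/K=\Theta/K$ gates.

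\emph{Proof of (ii).} Fix a routing. Each path crosses one hub in every layer. Call a hub in layer $i$ \emph{heavy} if more than $\theta d_i$ paths cross it. We claim that for all $i<j$,
\begin{equation}\label{eq:claim}
\text{at most $\zeta N$ paths cross heavy hubs in both layer $i$ and layer $j$.}
\end{equation}
Call a path \emph{marked} if its hub in layer $i$ is heavy.

Exactly $d_0$ paths start over each question of layer $0$. The number of link sequences from layer $0$ to a given question of layer $i$ is $\prod_{r\le i}\Delta'_r$. So at most $d_0\prod_{r\le i}\Delta'_r=d_i\prod_{r\le i}\Delta_r$ paths pass over that question, and at most $\theta^{-1}\prod_{r\le i}\Delta_r$ hubs over it are heavy. The number of link sequences from layer $i$ to a given question of layer $j-1$ is $\prod_{i<r<j}\Delta'_r$. Since a hub and a link determine the next hub, marked paths visit at most $M_j$ hubs over each question of layer $j-1$. It follows that each link into layer $j$ carries at most $M_jk_j$ marked paths. At most $M_jd_j$ marked paths therefore pass over each question of layer $j$.

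Call a hub in layer $j$ \emph{popular} if at least $\zeta\theta d_j/2$ marked paths cross it. There are at most $M'_j=2M_j/(\zeta\theta)$ popular hubs over each question. Layer $j$ has at most $N/(\theta d_j)$ heavy hubs, so the heavy hubs that are not popular carry at most $\zeta N/2$ marked paths in total.

Call a link into layer $j$ \emph{good} if a marked path uses it to enter a popular hub. Fix all entries of a question except the $j$-th. The links with these fixed entries form a copy of the $j$-th Label Cover instance. Label each vertex of $X_j$ by the $j$-th answer entry of a uniformly random hub over it that is visited by marked paths. Label each vertex of $Y_j$ by the $j$-th answer entry of a uniformly random popular hub over it. Make the choices independently, and use any label where no such hub exists. The edge of a good link is satisfied with probability at least $1/(M_jM'_j)$. Since the instance has value at most $\delta_j$, at most a fraction $\delta_jM_jM'_j$ of the links are good. The number of marked paths in popular hubs is thus at most
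\[
\delta_jM_jM'_j\cdot\frac{N}{k_j}\cdot M_jk_j=\frac{\zeta N}{2}.
\]
This proves \eqref{eq:claim}.

A path that crosses $h$ heavy hubs has $h\le1+\binom h2$. By \eqref{eq:claim}, the total number of crossings of heavy hubs is at most $N+\binom{L+1}{2}\zeta N\le2N$. At least $(L-1)N$ crossings therefore occur in hubs that are not heavy. Identifying the two nodes of each gate keeps the paths arc-disjoint, so Lemma~\ref{lem:hub} applies to these hubs. The routing visits at least
\[
(1-2\varepsilon)R(L-1)N\ge(1-3\varepsilon)\Theta
\]
gates.
\end{proof}

\subsection{The Approximation Threshold}

\begin{theorem}\label{thm:main}
Fix $\lambda=p/q\in[0,1]$ in lowest terms and positive integers $W,g$, with $g=1$ if $\lambda=1/2$. Put $K=qgW$. On $\mathcal I(\lambda,W,g)$, the relocation problem has a polynomial-time $K$-approximation. Approximating it within any constant factor $1\le\kappa<K$ is NP-hard, even if all weights lie in $\{1,W\}$ and all coordinates are polynomially bounded integers.
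\end{theorem}
\begin{proof}
The algorithm is that of Theorem~\ref{thm:upper}. For the lower bound we may assume $K\ge2$. Since $\gamma^\lambda(-y)=\gamma^{1-\lambda}(y)$, negating the sample lets us assume $\lambda\le1/2$.

Choose $\varepsilon$ with $(1-3\varepsilon)K>\kappa$. Apply Lemma~\ref{lem:layers} with $A=g(q-p)W$ and $B=gpW$. Then apply Lemma~\ref{lem:embed}, taking $D$ to be $\Theta$ plus the number of gates. A satisfiable formula gives $\OPT(V)\le\Theta/K$. An unsatisfiable formula gives $\OPT(V)\ge(1-3\varepsilon)\Theta$.
\end{proof}

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$, and let all weights equal one.
\begin{enumerate}
\item[(i)] For a fixed rational bias $\lambda$ and unrestricted $m,n$, a polynomial-time constant-factor approximation exists if and only if $\lambda=1/2$.
\item[(ii)] For $\lambda\in\{0,1\}$ and a fixed value of $n/\gcd(m,n)$, the best constant ratio achievable in polynomial time is that value. In particular, the problem is solved exactly when $n$ divides $m$.
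\end{enumerate}
\end{corollary}
\begin{proof}
Take $W=1$ in Theorem~\ref{thm:main}. For (i), $g$ may be any positive integer when $\lambda\ne1/2$. For (ii), $q=1$ and $g=n/\gcd(m,n)$.
\end{proof}

\section{Minimizing the Largest Displacement}\label{sec:bottleneck}

Inverse problems are commonly posed with an $\ell^\infty$ penalty as well as an $\ell^1$ penalty. Here this leads to
\[
\OPT_\infty(V)=\min\bigl\{\max_i\trn{u_i-v_i}:U\text{ feasible}\bigr\}.
\]
Sharing a displacement between arcs no longer causes any difficulty. The remaining obstacle is that a coordinate of $u_i$ cannot be both maximal and minimal unless $u_i$ is moved all the way to $x^0$.

\begin{theorem}\label{thm:bottleneck}
Fix a rational bias $\lambda$, and allow arbitrary positive integer weights written in binary. If $\lambda\in\{0,1\}$, then $\OPT_\infty$ is computable in polynomial time. If $0<\lambda<1$, it has a polynomial-time $2$-approximation, and any factor below $2$ is NP-hard, even for $n=3$.
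\end{theorem}
\begin{proof}
Let $r$ be the least number for which some flow has $\bar a_i,\bar b_i\le r$ for all $i$. It is one of the numbers $a_{ij},b_{ij}$, so it can be found by flow feasibility tests. Lemma~\ref{lem:cost} gives $r\le\OPT_\infty(V)$, and its clipping construction moves each point by at most $2r$. If $\lambda\in\{0,1\}$, then $\xi=0$ or $\eta=0$, and clipping moves each point by at most $r$.

For hardness we reduce from \textsc{Partition} \cite{Karp}. Given positive integers $w_1,\ldots,w_k$ with sum $2H$, take $v_i=(2,1,0)$ with weight $w_i$ for $i\in[k]$. Add the point $v_{k+1}=(0,2,4)$ with weight $H$. Write $A_*=g(q-p)$ and $B_*=gp$. Both are positive, and $\tau=(A_*-B_*)H$.

Suppose that some subset of $[k]$ has weight $H$. Let its points place $\xi$ on coordinate $1$ and $\eta$ on coordinate $2$. Let the other points of $[k]$ place $\xi$ on coordinate $2$ and $\eta$ on coordinate $3$. Let $v_{k+1}$ place $\xi$ on coordinate $3$ and $\eta$ on coordinate $1$. This is a flow, and Lemma~\ref{lem:cost} gives $\OPT_\infty(V)\le1$.

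Conversely, suppose that a feasible $U$ moves every point by less than $2$, and take a tight flow. By Lemma~\ref{lem:cost}, row $k+1$ is as in the previous paragraph, and $\xi_{i3}=\eta_{i1}=0$ for $i\in[k]$. Balance at coordinates $1$ and $3$ gives
\[
\sum_{i\le k}\xi_{i1}/A_*=H,\qquad \sum_{i\le k}\eta_{i3}/B_*=H .
\]
For $i\in[k]$ we have $\trn{v_i}=2$, so $u_i$ is not constant. Hence $\xi_{i2}=0$ or $\eta_{i2}=0$, and one of $\xi_{i1}/A_*$ and $\eta_{i3}/B_*$ equals $w_i$. The two sums total $\sum_{i\le k}w_i$, so the other equals $0$. The indices with $\xi_{i1}>0$ therefore form a subset of weight $H$.
\end{proof}

\section{Discussion}

For a common rational bias and bounded integer weights, the approximation threshold of the relocation problem is the number $qgW$ of flow units that one sample point can carry. The optimality gap of the prescribed point already estimates the least total displacement within this factor. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable quantity achieves a smaller constant factor. In the unweighted symmetric case, small formulations in the sense of Definition~\ref{def:form} cannot do so either, whether or not $\mathrm P=\mathrm{NP}$. These lower bounds concern the tropical displacement $\OPT$, and we make no hardness claim for the fixed-charge value $Z$.

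Two questions remain. The reduction in Theorem~\ref{thm:bottleneck} uses large weights, and we do not know whether $\OPT_\infty$ is computable in polynomial time for unit weights. In phylogenetic applications one would also require the moved points to remain ultrametrics. Clipping need not preserve this property, and we do not know whether the factor $2$ can be achieved under that constraint.

\end{document}
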